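# The Price of Oracle Efficiency in Contextual Bandits with I.I.D. Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much regret a contextual bandit learner loses by reaching its policy class only through an optimization oracle, when the contexts are i.i.d. from a known distribution. There are two-action classes whose minimax regret against an adaptive adversary is $\tilde O(\sqrt n)$ at every horizon $n\le T$, yet oracle-efficient learners suffer regret $\Omega(T^{2/3})$ on them, even with stochastic costs.

More generally, consider the $K$-action classes with minimax regret at most $\phi(n)$, where $\phi(n)$ exceeds $\sqrt{Kn}$ by at least a logarithmic factor. The best oracle-efficient regret over these classes is $\Theta(\min_m\{Km+T\phi(m)/m\})$, capped at $T$. The lower bound allows an oracle that optimizes any objective over the class. The upper bound uses one ERM call per round and loses at most a logarithmic factor against adaptive adversaries. For stochastic problems with an arbitrary unknown distribution on polynomially many contexts, the price of oracle efficiency is a factor $\tilde\Theta(\sqrt K)$.

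## 1 Introduction

In the contextual bandits problem, a learner repeatedly sees a context, picks one of $K$ actions, and observes the cost of that action alone. After $T$ rounds it is compared with the best policy in a class $\Pi$. The Exp4 algorithm has regret $O(\sqrt{KT\log|\Pi|})$ [Auer et al., 2002], but it stores a weight for every policy. *Oracle-efficient* algorithms instead reach $\Pi$ through polynomially many calls to an empirical risk minimization (ERM) routine. The basic question about this approach is whether it costs anything in regret.

For stochastic costs, Langford and Zhang [2007] obtained regret $O(T^{2/3}(K\log|\Pi|)^{1/3})$ with an oracle. Dudík et al. [2011] and Agarwal et al. [2014] then matched Exp4 up to logarithmic factors.

For adversarial costs and i.i.d. contexts, Rakhlin and Sridharan [2016] obtained a $T^{3/4}$ rate. Syrgkanis et al. [2016] improved it to $O((KT)^{2/3}(\log|\Pi|)^{1/3})$, and Banihashem et al. [2023] reached the rate of Langford and Zhang. The last paper asked whether oracle efficiency rules out optimal regret in this model, as it does with adversarial contexts [Hazan and Koren, 2016]. Banihashem and Hajiaghayi [2026] recently obtained $\tilde O(\sqrt{KT\log|\Pi|})$ against oblivious adversaries.

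These results settle the question for the hardest class of a given cardinality. However, oracles are meant for rich classes, whose optimal regret can be far below $\sqrt{KT\log|\Pi|}$. With full feedback, an oracle is enough to come within a constant factor of the minimax regret of *every* class and context distribution (see the remark in Section 4.1). This leaves open whether the same is true with bandit feedback.

### 1.1 Our contribution and techniques

We show that it is not, and we find the size of the gap. Let $V_n$ be the minimax regret over $n$ rounds of a learner that is given the whole class. The following is an informal version of our main result, Theorem 5.

**Theorem 1 (Informal).** *Over all classes with $V_n\le\phi(n)$ for $n\le T$, the optimal regret of an oracle-efficient learner has order*
$$\min\Big\{T,\ \min_m\Big(Km+\frac{T\phi(m)}{m}\Big)\Big\}.$$

The table lists the main cases, with each rate capped at $T$. Here $\mathfrak R_n$ is the Rademacher complexity of the class, $\ell\gtrsim\log(KT)$, and $V\gtrsim\sqrt{KT\log(KT)}$.

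| Promise on the class, for all $n\le T$ | Optimal oracle-efficient regret |
|---|---|
| $K=2$ and $V_n=\tilde O(n^\alpha)$, $\frac12\le\alpha<1$ | $\tilde\Theta(T^{1/(2-\alpha)})$ |
| $V_n\le V$ | $\Theta(\sqrt{KTV})$ |
| $V_n\lesssim\sqrt{Kn\ell}$ | $\Theta((KT)^{2/3}\ell^{1/3})$ |
| $V_n\lesssim\sqrt{Kn\ell}$ and $\mathfrak R_n\lesssim\sqrt{n\ell}$ | $\Theta(T^{2/3}(K\ell)^{1/3})$ |

The last three rows have the form of the bounds of Rakhlin and Sridharan, Syrgkanis et al., and Banihashem et al. In particular, consider classes that are as easy to learn as a class of $e^\ell$ policies, under both kinds of feedback. For these classes, no oracle-efficient algorithm improves on the rate $T^{2/3}(K\ell)^{1/3}$.

The second row gives the largest gaps. With two actions, minimax regret $\tilde O(\sqrt T)$ can coexist with oracle-efficient regret $\Omega(T^{3/4})$. With $K=T^{1/3}$, minimax regret $\tilde O(T^{2/3})$ can coexist with linear oracle-efficient regret.

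A gap remains when the unrestricted learner must handle every stochastic environment without knowing the context distribution. Theorem 6 gives classes on which such a learner has regret $\tilde O(T/\sqrt K)$, while oracle-efficient learners have regret $\Omega(T)$.

**The lower bound.** We hide one good policy among random decoys, and we allow each decoy to be altered on any $d$ contexts. An unrestricted learner can ignore the alterations, which adds only about $d$ to its regret. The oracle does not ignore them. Until the learner has seen more than $d$ bits of the hidden policy, each decoy can be altered to fit those bits, and the hidden policy is no more likely to be returned than any one decoy. Bandit feedback makes the bits expensive, because the learner does not know where to collect them. A statistical cost of $d$ thus becomes a cost of $\sqrt{KTd}$ for learners that use an oracle.

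**The upper bound.** Banihashem et al. [2023] hallucinate noise on one action at each of about $Km$ contexts. We show that noise on all actions at about $m$ contexts also gives an admissible relaxation. This yields the optimal dependence on $K$ for general classes and removes their water-filling step.

### 1.2 Related work

**Oracle-efficient contextual bandits.** We use the relax-and-randomize method of Rakhlin et al. [2012], as adapted to bandits by Rakhlin and Sridharan [2016]. The upper bound in the second row of the table is essentially theirs. For constant $K$, upper bounds of the order shown in the table also follow from the relaxations of Syrgkanis et al. [2016] and Banihashem et al. [2023].

Following the leader on hallucinated examples appears in Haghtalab et al. [2022]. Buzaglo and Hazan [2026] obtain a $T^{2/3}$ rate without sampling access to the contexts. Foster and Krishnamurthy [2018] and Bibaut et al. [2020] give upper bounds for nonparametric classes.

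**Lower bounds for oracle access.** The lower bounds we know of concern contexts that are adversarial [Hazan and Koren, 2016; Attias et al., 2025], smoothed [Block et al., 2022; Haghtalab et al., 2022], or transductive [Wu, 2026]. Ours holds when contexts and costs are jointly i.i.d.

**Learning under a fixed distribution.** It is classical that a cover can learn a class on which ERM overfits [Benedek and Itai, 1991], and our decoys draw on this idea. That phenomenon alone gives no separation here, because regret against the best policy in hindsight charges every learner for the capacity to overfit. The separation comes from the way bandit feedback amplifies that charge.

## 2 Preliminaries

### 2.1 Notation and problem setup

The actions are $\mathcal A=\{0,\dots,K-1\}$ with $K\ge2$, and $\Pi$ is a finite set of maps $\mathcal X\to\mathcal A$. In round $t$, a context $x_t\sim\mathcal D$ is drawn independently of the past, and the adversary picks $c_t\in[0,1]^K$. The learner sees $x_t$, plays $\hat y_t$, and observes $c_t(\hat y_t)$. We write
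$$L(\pi)=\sum_{t=1}^Tc_t(\pi(x_t)),\qquad \mathrm{Reg}=\sum_{t=1}^Tc_t(\hat y_t)-\min_{\pi\in\Pi}L(\pi).$$

An *adaptive* adversary may use $x_t$ and the entire past, but not the learner's coins for round $t$. An *oblivious* adversary may use only $x_{1:t}$ and its own coins. The costs are *stochastic* if the pairs $(x_t,c_t)$ are i.i.d.

Let $V_n=V_n(\Pi,\mathcal D)$ be the minimax expected regret over $n$ rounds against adaptive adversaries, for a learner that knows $\Pi$ and $\mathcal D$. With independent uniform vectors $\varepsilon_j\in\{\pm1\}^K$, let
$$\mathfrak R_n=\mathbb E\max_{\pi\in\Pi}\sum_{j=1}^n\varepsilon_j(\pi(x_j)).$$
The costs $c_t=(\mathbf 1-\varepsilon_t)/2$ show that
$$\mathfrak R_n\le 2V_n.\tag{1}$$
The sequence $\mathfrak R_n$ is nondecreasing and subadditive, so $\mathfrak R_M\le(1+M/m)\mathfrak R_m$. For a random integer $M$ this gives
$$\mathbb E\,\mathfrak R_M\le2\mathfrak R_m\qquad\text{whenever }\mathbb EM=m.\tag{2}$$

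An *ERM oracle* takes a list of contexts with real cost vectors. It returns a policy of least total cost, with ties broken by a fixed order. Our algorithm uses this oracle and samples from $\mathcal D$.

Our lower bounds allow much more. A *ranking oracle* takes any total order on the maps $\mathcal X\to\mathcal A$ and returns the first member of $\Pi$. It can simulate ERM with any loss, constraint or regularizer. It can also simulate membership tests and, through Gumbel noise, sampling from exponential weights over $\Pi$.

A *$Q$-query learner* knows $\mathcal D$ and has unlimited computation, but reaches $\Pi$ only through at most $Q$ calls to the ranking oracle. We put
$$\Lambda=\log(KQT).$$

A *profile* is a nondecreasing function $\phi:[1,\infty)\to(0,\infty)$ for which $\phi(n)/n$ is nonincreasing. We define
$$\Psi(\phi)=\min\Big\{T,\ \inf_{m\ge1}\Big(Km+\frac{T\phi(m)}m\Big)\Big\}.$$
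All implied constants are absolute.

### 2.2 Relaxation based algorithms

Suppose that the learner forms cost estimates $\hat c_t$, and let $\hat L(\pi)=\sum_t\hat c_t(\pi(x_t))$. A relaxation is a sequence of functions $\mathrm{Rel}_t$ of the first $t$ rounds. We call it *admissible* if $\mathrm{Rel}_T=-\min_\pi\hat L(\pi)$ and, against every adaptive adversary,
$$\mathbb E\big[c_t(\hat y_t)+\mathrm{Rel}_t\ \big|\ \text{rounds }1,\dots,t-1\big]\le\mathrm{Rel}_{t-1}.\tag{3}$$
Summing (3) gives the following form of the regret lemma of Rakhlin and Sridharan [2016].

**Lemma 2.** *For an admissible relaxation,*
$$\mathbb E\,\mathrm{Reg}\le\mathrm{Rel}_0+\mathbb E\big[\min_\pi\hat L(\pi)-\min_\pi L(\pi)\big].$$

## 3 Contextual Bandits Algorithm

Fix an integer $1\le m\le T/K$, and set $Z=T/m$ and $\gamma=K/Z$.

**Unbiased cost vectors.** With probability $\gamma$ the learner explores. It then plays a uniform action and sets $\hat c_t=Zc_t(\hat y_t)\mathbf e_{\hat y_t}$. Otherwise it sets $\hat c_t=\mathbf 0$. Each action is explored with probability $1/Z$, so $\hat c_t$ is unbiased.

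**Relaxation function.** A playout $\rho_t=(x'_\tau,\beta_\tau,\varepsilon_\tau)_{t<\tau\le T}$ consists of independent draws $x'_\tau\sim\mathcal D$, $\beta_\tau\sim\mathrm{Bernoulli}(1/Z)$, and uniform $\varepsilon_\tau\in\{\pm1\}^K$. Define
$$A_{\pi,t}=-\sum_{\tau<t}\hat c_\tau(\pi(x_\tau))+\sum_{\tau>t}2Z\beta_\tau\varepsilon_\tau(\pi(x'_\tau)),$$
$$\mathrm{Rel}_t=\gamma(T-t)+\mathbb E_{\rho_t}\max_\pi\big(A_{\pi,t}-\hat c_t(\pi(x_t))\big).\tag{4}$$
The term $\hat c_t$ is absent when $t=0$.

The playout perturbs at most $m$ contexts in expectation. The one-hot playout of Banihashem et al. [2023] perturbs up to $Km$ contexts. Its Rademacher average can exceed $\mathfrak R_m$ by a factor of order $K$, as it does when $\Pi$ contains all maps on a large domain.

**Randomized strategy.** When the learner does not explore, it follows the perturbed leader.

> **Algorithm 1.** For $t=1,\dots,T$:
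> 1. Draw a fresh playout $\rho_t$ and compute $\pi_t\in\arg\max_\pi A_{\pi,t}$ with one ERM call.
> 2. Observe $x_t$.
> 3. With probability $\gamma$, play a uniform action $\hat y_t$ and set $\hat c_t=Zc_t(\hat y_t)\mathbf e_{\hat y_t}$. Otherwise play $\pi_t(x_t)$ and set $\hat c_t=\mathbf 0$.

An oracle that returns only the optimal value also suffices. Adding cost 1 at $x_t$ to the actions outside a set leaves the value unchanged exactly when some leader plays inside that set. Binary search therefore finds a leader's action with $1+\lceil\log_2K\rceil$ calls.

## 4 Analysis

We begin with the guarantee of the algorithm.

**Theorem 3.** *Against an oblivious adversary, Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{Reg}\le Km+\frac{4T}{m}\mathfrak R_m.$$
*Against an adaptive adversary, it satisfies*
$$\mathbb E\,\mathrm{Reg}\le Km+O\Big(\frac Tm\min\{\mathfrak R_{Km},\ \mathfrak R_m\log(KT)\}\Big).$$

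The next theorem shows that this bound cannot be improved with an oracle, even on classes where an unrestricted learner does much better.

**Theorem 4.** *There are constants $C\ge1$ and $T_0$ with the following property. Let $T\ge T_0$, $K\ge2$ and $Q\ge1$, and let $\phi$ be a profile with $\phi(n)\ge\sqrt{n\Lambda}$ on $[1,T]$. For every $Q$-query learner there are a class $\Pi$, a uniform distribution $\mathcal D$ on at most $T^3$ contexts, and stochastic costs such that*
$$\mathfrak R_n\le C\phi(n)\quad\text{and}\quad V_n\le C\big(\phi(n)+\sqrt{Kn\Lambda}\big)\qquad\text{for all }n\le T,$$
*while the learner has $\mathbb E\,\mathrm{Reg}=\Omega(\Psi(\phi))$.*

Together, these two theorems give our main result.

**Theorem 5.** *Let $Q\ge T\ge T_0$, and let $\phi$ be a profile with $\phi(n)\ge2C\sqrt{Kn\Lambda}$ on $[1,T]$. Consider all pairs $(\Pi,\mathcal D)$ with $V_n\le\phi(n)$ for $n\le T$.*

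*The least worst-case expected regret of a $Q$-query learner over these pairs is $\Theta(\Psi(\phi))$, both for stochastic costs and against oblivious adversaries. Against adaptive adversaries it is larger by a factor of at most $O(\min\{K,\log(KT)\})$, and by at most a constant factor if $\phi$ is constant.*

*Proof.* For the lower bound, apply Theorem 4 to $\phi/(2C)$ and use $\Psi(\phi/(2C))\ge\Psi(\phi)/(2C)$.

For the upper bound, take a minimizing $m$ in the definition of $\Psi$ and round it up to an integer. If $Km>T$, then $\Psi(\phi)=\Omega(T)$ and the bound is trivial. Otherwise apply Theorem 3 and (1). For adaptive adversaries, also use $\mathfrak R_{Km}\le\min\{K\mathfrak R_m,\,2\phi(Km)\}$. ∎

For polynomial $Q$, Theorem 5 gives the first three rows of the table. The fourth follows from Theorems 3 and 4 with $\phi(n)=\sqrt{n\ell}$.

Our last result removes the benchmark's knowledge of $\mathcal D$. Let $S_T(\Pi)$ be the minimax value of $\mathbb E\sum_tc_t(\hat y_t)-\min_\pi\mathbb EL(\pi)$ over all stochastic environments, for a learner that knows only $\Pi$.

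**Theorem 6.** *Let $T\ge T_0$ and $2\le K\le T^{2/7}$. For every $Q$-query learner there is a class on at most $T^3$ contexts with $S_T(\Pi)=O(T\Lambda^2/\sqrt K)$, together with a stochastic environment in which the learner loses $\Omega(T)$ in expectation against a fixed policy of the class.*

*Conversely, there is an oracle-efficient learner whose expected loss against the best fixed policy is $\tilde O(\sqrt K\,S_T(\Pi))$, for every class on at most $T^3$ contexts and every stochastic environment.*

### 4.1 Proof of Theorem 3

**Lemma 7.** *The relaxation (4) is admissible for Algorithm 1.*

*Proof.* The condition at $t=T$ holds by definition. To prove (3), fix the past, $x_t$, $c_t$ and $\rho_t$. Let
$$s_a=\max\{A_{\pi,t}:\pi(x_t)=a\},\qquad f(y)=\max_a(s_a+y_a),$$
where an empty maximum is $-\infty$. Let $a_1=\pi_t(x_t)$, let $a_2$ maximize $s_a$ over $a\ne a_1$, and put $g=s_{a_1}-s_{a_2}\in[0,\infty]$. The expected cost of the round is at most $\gamma+c_t(a_1)$.

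The estimate can only lower the score of the explored action. Hence $f(-\hat c_t)=f(\mathbf 0)$ unless $a_1$ is explored. That event has probability $1/Z$, and it lowers $f$ by $\min\{Zc_t(a_1),g\}$. Therefore
$$c_t(a_1)+\mathbb Ef(-\hat c_t)-f(\mathbf 0)=\frac{(Zc_t(a_1)-g)_+}{Z}\le\frac{(Z-g)_+}{Z}.$$

Keeping only $a_1$ and $a_2$ in the maximum and using $\mathbb E\varepsilon(a_1)=0$, we also have
$$\mathbb Ef(2Z\varepsilon)-f(\mathbf 0)\ge\mathbb E\big(2Z(\varepsilon(a_2)-\varepsilon(a_1))-g\big)_+=\tfrac14(4Z-g)_+\ge(Z-g)_+.$$

With $\beta\sim\mathrm{Bernoulli}(1/Z)$, the two displays give
$$\mathbb E\big[c_t(\hat y_t)+f(-\hat c_t)\big]\le\gamma+\mathbb Ef(2Z\beta\varepsilon).$$
Average over $\rho_t$, which is independent of $(x_t,c_t,\hat c_t)$, and then over $x_t\sim\mathcal D$. On the right, $(x_t,\beta,\varepsilon)$ and $\rho_t$ together have the law of $\rho_{t-1}$. Adding $\gamma(T-t)$ to both sides gives (3). ∎

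By (2), $\mathrm{Rel}_0\le\gamma T+4Z\mathfrak R_m=Km+4Z\mathfrak R_m$.

Against an oblivious adversary, $\mathbb E[\hat L\mid x_{1:T},c_{1:T}]=L$. Thus $\mathbb E\min\hat L\le\mathbb E\min L$, and Lemma 2 gives the first claim.

Against an adaptive adversary, Appendix A shows that
$$\mathbb E\big[\min_\pi\hat L(\pi)-\min_\pi L(\pi)\big]=O\big(Z\min\{\mathfrak R_{Km},\,\mathfrak R_m\log(KT)\}\big).\tag{5}$$
This gives the second claim. ∎

*Remark.* With full feedback, take $Z=1$, $\gamma=0$ and $\hat c_t=c_t$. Then $c_t(a_1)+f(-c_t)-f(\mathbf 0)\le(1-g)_+$, and the same proof gives regret $2\mathfrak R_T$. The argument for (1) also applies with full feedback, so this is within a factor of four of the minimax regret of every class. Bounds of this form go back to Rakhlin et al. [2012].

### 4.2 Proof of Theorem 4

**The hard instances.** Fix integers $d\ge1$ and $16\le B\le T/40$. Put $N=T^2$ and $W=16Q^2$. The learner may know all of these parameters.

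The contexts $x_t=(b_t,i_t)$ are uniform on $[B]\times[N]$, and we call $b_t$ the *block*. A *cell* is a pair $z=(b,a)$ of a block and a nonzero action. There are $B(K-1)\ge16$ cells. For $\theta\in\{0,1\}^N$, define
$$\pi_{(b,a),\theta}(b',i)=\begin{cases}a&\text{if }b'=b\text{ and }\theta_i=1,\\0&\text{otherwise.}\end{cases}$$
The *ball* $\mathcal B(\theta)$ consists of all policies $\pi_{z,\theta'}$, where $z$ is any cell and $\theta'$ is within Hamming distance $d$ of $\theta$.

Draw vectors $\theta^1,\dots,\theta^W,\theta^*$ and a cell $z^*$, independently and uniformly. Set
$$\Pi_0=\bigcup_{w=1}^W\mathcal B(\theta^w),\qquad\pi^*=\pi_{z^*,\theta^*},\qquad\Pi=\Pi_0\cup\{\pi^*\}.$$

Action $0$ always costs $1/4$. An action $a\ne0$ costs $1-\theta^*_{i_t}$ if $(b_t,a)=z^*$, and it costs a fresh fair bit otherwise. Once the instance is drawn, these costs are stochastic. We call a play of $a\ne0$ a *probe* of the cell $(b_t,a)$.

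We first show that every such class is easy for an unrestricted learner.

**Lemma 8.** *For every outcome of the construction and every $n\le T$,*
$$\mathfrak R_n=O\big(\min\{n/B,d\}+\sqrt{n\Lambda}\big),\qquad V_n=O\big(\min\{n/B,d\}+\sqrt{Kn\Lambda}\big).$$

*Proof.* Call $\pi^*$ and the policies $\pi_{z,\theta^w}$ the *centers*. There are at most $KBW\le e^{2\Lambda}$ of them. Every policy in $\Pi$ agrees with some center outside a set of at most $d$ contexts from one block. Let $H_n$ be the largest number of rounds, among the first $n$, whose contexts fall in one such set.

We bound $H_n$ in two ways. It is at most the largest block count, so the exponential moment bound gives $\mathbb EH_n\le(e-1)n/B+\log B$. It is also at most $d$ plus the number of pairs of rounds with equal contexts, so $\mathbb EH_n\le d+1$. Since $H_n\le n$ and $\min\{n,\log B\}\le\sqrt{n\Lambda}$, we obtain
$$\mathbb EH_n\le2\min\{n/B,d\}+\sqrt{n\Lambda}.$$

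The maximal inequality for the finite set of centers now gives $\mathfrak R_n\le2\sqrt{n\Lambda}+2\mathbb EH_n$.

With $M$ experts, Exp4.P has regret $O(\sqrt{Kn\log(M/\delta)})$ with probability $1-\delta$ against an adaptive adversary [Beygelzimer et al., 2011]. Running it on the centers with $\delta=1/T$ gives $V_n\le O(\sqrt{Kn\Lambda})+\mathbb EH_n$. ∎

Now fix a $Q$-query learner. By padding, we may assume that it makes exactly $Q$ queries. Its *null run* uses the same contexts, costs and coins as the real run, but the oracle answers from $\Pi_0$. Samples that the learner draws from $\mathcal D$ count among its coins.

A policy *beats* a query of the null run if that query ranks it strictly ahead of the answer. The two runs agree until the first query that $\pi^*$ beats.

**Lemma 9.** *Condition on any values of $i_1,\dots,i_T$. In the null run, call a query early if it is preceded by at most $d$ probes of $z^*$. The probability that $\pi^*$ beats some early query is at most $1/16$.*

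*Proof.* Fix $j\le Q$. We first bound the chance that a fresh ball beats query $j$, and then compare $\pi^*$ with a fresh ball.

Let $\theta^0$ be uniform and independent of everything else. We claim that
$$\mathbb P\big[\text{some policy in }\mathcal B(\theta^0)\text{ beats query }j\big]\le\frac{Q}{W+1}.\tag{6}$$
Consider a third run in which the oracle answers from $\Pi_0\cup\mathcal B(\theta^0)$. It agrees with the null run up to the first query beaten by a policy of $\mathcal B(\theta^0)$. Its answer to that query lies in $\mathcal B(\theta^0)$ and in none of the other $W$ balls.

At most $Q$ of the $W+1$ balls can be the only ball containing some answer of the third run. That run depends on the balls only through their union. The vectors $\theta^0,\dots,\theta^W$ are i.i.d. and independent of the contexts, costs and coins. Symmetry therefore gives (6).

Next let $\mathcal G$ be generated by the learner's coins, the contexts, $z^*$, the vectors $\theta^{1},\dots,\theta^W$, and the costs observed in the null run before query $j$. Let $I$ be the set of indices $i_t$ at which $z^*$ has been probed by then. Query $j$, its answer, and $I$ are all $\mathcal G$-measurable.

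The null run reads $\theta^*$ only through these probes. Given $\mathcal G$, the bits of $\theta^*$ outside $I$ are therefore still independent and fair.

Form $\tilde\theta$ from $\theta^*$ by replacing the bits in $I$ with fresh fair bits. Then $\tilde\theta$ is uniform and independent of $\mathcal G$, so (6) also holds with $\tilde\theta$ in place of $\theta^0$. If query $j$ is early, then $|I|\le d$ and hence $\pi^*\in\mathcal B(\tilde\theta)$.

It follows that query $j$ is both early and beaten by $\pi^*$ with probability at most $Q/(W+1)$. A union bound over $j$ finishes the proof. ∎

**Lemma 10.** *On average over the construction, the learner's expected cost exceeds that of $\pi^*$ by at least $\min\{KBd,\,T/B\}/2000$.*

*Proof.* Call a round an *error* if the learner probes a cell other than $z^*$, or if it plays $0$ when $\pi^*(x_t)\ne0$. The policy $\pi^*$ minimizes the mean cost at every context, and each error has excess mean cost at least $1/4$. The expected excess cost is thus at least a quarter of the expected number of errors.

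With probability at least $1/2$, the indices $i_1,\dots,i_T$ are distinct. Condition on any such indices. The costs of the nonzero actions are then independent fair bits, whatever the values of $z^*$ and $b_{1:T}$. Consequently the null run is independent of $z^*$.

Let
$$P=\Big\lfloor\min\Big\{\frac{B(K-1)d}{16},\ \frac T{8B}\Big\}\Big\rfloor.$$
The minimum inside the floor is at least $1$, so $P\ge\min\{KBd,T/B\}/64$.

Stop the null run after its $P$-th probe, or after round $T$ if that comes first. Let $P^*$ be the number of probes of $z^*$ in the stopped run. Independence gives $\mathbb EP^*\le P/(B(K-1))$. By Markov's inequality,
$$\mathbb P[P^*>d]\le\tfrac1{16},\qquad\mathbb P[P^*>P/2]\le\tfrac18.$$

The number $G$ of rounds $t\le T$ with $\pi^*(x_t)\ne0$ is binomial with mean $T/(2B)\ge20$. A Chernoff bound gives $\mathbb P[G<T/(4B)]\le1/8$.

Combining these estimates with Lemma 9, the following hold together with probability at least $5/8$:

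- the real run agrees with the stopped null run;
- $P^*\le P/2$;
- $G\ge T/(4B)\ge 2P$.

On this event the real run makes at least $P/2$ errors. Indeed, if the stopped run makes $P$ probes, then at least $P/2$ of them are in wrong cells. Otherwise it lasts all $T$ rounds and plays $0$ in at least $G-P\ge P$ rounds with $\pi^*(x_t)\ne0$.

The expected excess cost is therefore at least $\frac14\cdot\frac12\cdot\frac58\cdot\frac P2\ge P/26$, which proves the lemma. ∎

**Choosing the parameters.** Let $R=\Psi(\phi)$. The assumption on $\phi$ gives $T^{2/3}\le R\le T$. Set
$$B=\lceil16T/R\rceil,\qquad d=\lceil R/(KB)\rceil.$$
Then $KBd\ge R$ and $T/B\ge R/17$. In particular, $16\le B\le T/40$ once $T_0$ is large enough. By Lemma 10, some outcome of the construction forces regret $\Omega(R)$.

By Lemma 8, it remains to check that $\min\{n/B,d\}\le\phi(n)+1$. Put $m=R/(2K)$. If $m<1$, then $d=1$ and the inequality holds.

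If $m\ge1$, the definition of $R$ gives $T\phi(m)/m\ge R/2$, and hence $\phi(m)\ge8m/B$. For $n\le m$, this yields $\phi(n)\ge n\phi(m)/m\ge n/B$. For $n\ge m$, it yields $\phi(n)\ge\phi(m)\ge4R/(KB)\ge d-1$. ∎

*Remarks.* The hard classes have $\log|\Pi|=O(d\log T+\Lambda)$, and $\min\{KBd,T/B\}\le\sqrt{KTd}$. The theorem is therefore consistent with the known $\tilde O(\sqrt{KT\log|\Pi|})$ upper bounds.

The instances are also realizable with a constant gap. Associate with each pair $(z,\theta)$ the mean cost function that it would induce if it were the hidden pair. The proof then applies unchanged to an oracle that ranks these functions, such as a least-squares oracle.

### 4.3 Proof of Theorem 6

Use the construction of Section 4.2 with $B=16$ and $d=\lceil T/K\rceil$. Lemma 10 gives the $\Omega(T)$ lower bound.

To bound $S_T(\Pi)$, we build a learner for an arbitrary stochastic environment. Write $\mu(\pi)$ for the expected one-round cost of $\pi$, and let $\mu^*=\min_{\pi\in\Pi}\mu(\pi)$. Put $\eta=K^{-1/2}$.

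Each center will define a strategy that uses only two actions, and we will evaluate all these strategies on a small random part of the data. The observation that the value of a good policy can be cheaper to estimate than the policy itself appears in Kong et al. [2020].

**A strategy for each center.** Consider a *stage* of $n\le T$ rounds. Cut the visits to each context into *sessions* of $K$ consecutive visits, where the last session may be shorter.

A *type* is an ordered pair $(0,a)$ or $(a,0)$ with $a\ne0$. There are $J=2(K-1)$ types. To run a type in a session, start a fresh copy of Exp3 on its two actions, with learning rate $\eta$ and initial weights $1-1/T$ and $1/T$. Over $k$ visits, the standard Exp3 bound gives expected regret at most $\eta k+\eta^{-1}\log(1/p)$ against an action of initial weight $p$.

A center $\sigma=\pi_{(b,a),\theta}$ prescribes at context $x$ the type on $\{0,a\}$ whose first entry is $\sigma(x)$. Let $F_\sigma(n)$ be the expected cost of a stage in which every session runs the prescribed type.

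The best policy of $\Pi$ uses the same two actions as some center and differs from it on at most $d$ contexts. These contexts account for at most $d+n/K\le3T/K$ sessions. Summing the Exp3 bound over all sessions gives
$$\min_\sigma F_\sigma(n)-n\mu^*\le\eta n+\frac2\eta+\frac{3T\log T}{K\eta}=O(\eta T\Lambda).\tag{7}$$

**Testing all centers at once.** In a *test stage*, mark each session independently with probability $\eta$. A marked session runs a uniformly random type. Unmarked sessions follow a randomized rule $\hat\pi$ that is fixed before the stage. Let $\hat F_\sigma$ be $J/\eta$ times the total cost of the marked sessions whose type is the one prescribed by $\sigma$.

Given the contexts, $\hat F_\sigma$ is a sum of independent terms in $[0,2K^{5/2}]$ whose total mean is at most $n$. This conditional mean has the form $\sum_xh_{\sigma,x}(n_x)$. Here $n_x$ is the number of visits to $x$, and $h_{\sigma,x}(k)$ is the expected cost of the first $k$ visits under the prescribed type.

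The increments of $h_{\sigma,x}$ lie in $[0,1]$. Changing one context thus changes the conditional mean by at most $1$, and its expectation is $F_\sigma(n)$. Apply Bernstein's inequality given the contexts, McDiarmid's inequality to the conditional mean, and a union bound over the centers. We obtain
$$\mathbb E\max_\sigma|\hat F_\sigma-F_\sigma(n)|=O\Big(\sqrt{K^{5/2}T\Lambda}+K^{5/2}\Lambda\Big)=O(\eta T\Lambda).\tag{8}$$
The last step uses $K^{5/2}\le T/K=\eta^2T$.

Let $\hat\sigma$ minimize $\hat F_\sigma$. By (7) and (8), $\mathbb EF_{\hat\sigma}(n)\le n\mu^*+\Delta$ for some $\Delta=O(\eta T\Lambda)$ that does not depend on $n$.

**The schedule.** Start with an arbitrary $\hat\pi$. For $j=\lfloor\log_2T\rfloor,\dots,3,2$, set $n=\lfloor T/2^j\rfloor$ and do the following.

1. Run a test stage of length $n$ and select $\hat\sigma$.
2. Run a stage of length $n$ with the types prescribed by $\hat\sigma$.
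3. Replace $\hat\pi$ by the randomized map from contexts to actions that was in use at a uniformly random round of step 2.

Step 2 has expected excess cost at most $\Delta$. The new rule satisfies $\mathbb E\mu(\hat\pi)=\mathbb EF_{\hat\sigma}(n)/n\le\mu^*+\Delta/n$.

The next test stage has length at most $3n$. Each of its rounds lies in a marked session with probability $\eta$, so its expected excess cost is at most $3\Delta+\eta T$. The first test stage has length one, and only $O(\log T)$ rounds remain after the schedule ends. Summing over the $O(\log T)$ values of $j$ gives $S_T(\Pi)=O(T\Lambda^2/\sqrt K)$.

**The converse.** Let $k$ be the Natarajan dimension of $\Pi$. We may assume $k\ge1$, since otherwise $\Pi$ has a single policy. We use two standard facts [Shalev-Shwartz and Ben-David, 2014, Chapter 29].

- Agnostic learning from $T$ examples has minimax excess risk $\Omega(\min\{1,\sqrt{k/T}\})$. By online-to-batch conversion, $S_T(\Pi)=\Omega(\min\{T,\sqrt{kT}\})$.
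- Natarajan's lemma gives $|\Pi|\le(|\mathcal X|K^2)^k$.

The oracle-efficient algorithm of Agarwal et al. [2014] has stochastic regret $\tilde O(\min\{T,\sqrt{KT\log|\Pi|}\})$. By the two facts, this is $\tilde O(\sqrt K\,S_T(\Pi))$. ∎

## 5 Conclusion

With i.i.d. contexts and full feedback, an ERM oracle achieves the minimax regret of every policy class up to a constant. With bandit feedback, no oracle that ranks policies can do so with polynomially many calls. Measured against the minimax regret of the class, uniform exploration combined with a perturbed leader is already optimal.

Our lower bounds concern black-box access, and they do not constrain algorithms that exploit a description of the class. Two questions remain. The first is whether the logarithmic factor against adaptive adversaries is needed when $K$ grows. The second is whether the distribution-free gap of Theorem 6 persists when the unrestricted learner must also handle adversarial costs.

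## A Proof of Equation (5)

Let $Y_t=\hat c_t-c_t$. Given the past, $x_t$ and $c_t$, this vector has mean zero.

Both bounds use the same replacement argument. Let $\Phi$ be a maximum or a soft maximum over policies, and let $\xi_1,\dots,\xi_T$ be i.i.d. noise vectors. With fresh contexts $x'_\tau\sim\mathcal D$, put
$$U_t=\mathbb E\,\Phi\Big(\pi\mapsto\sum_{\tau\le t}Y_\tau(\pi(x_\tau))+\sum_{\tau>t}\xi_\tau(\pi(x'_\tau))\Big).$$
Fix the past, $x_t$, $c_t$ and the later noise terms, and view $\Phi$ as a function $f$ of the vector in position $t$. If $\mathbb Ef(Y_t)\le\mathbb Ef(\xi_t)$ always holds, then $U_t\le U_{t-1}$, because $x_t\sim\mathcal D$ is independent of the past. It follows that $U_T\le U_0$.

**The bound in terms of $\mathfrak R_{Km}$.** Let $\Phi$ be the maximum over $\Pi$. Let $\hat c'_t$ be a conditionally independent copy of $\hat c_t$, and let $\delta$ be a uniform sign. Convexity of $f$ gives
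$$\mathbb Ef(Y_t)\le\mathbb Ef(\hat c_t-\hat c'_t)\le\mathbb Ef(2\delta\hat c_t)\le(1-\gamma)f(\mathbf 0)+\gamma\,\mathbb Ef(2Z\varepsilon).$$
The last step uses $\mathbb Ef(2Z\delta c\,\mathbf e_a)\le\mathbb Ef(2Z\delta\mathbf e_a)\le\mathbb Ef(2Z\varepsilon)$ for $c\in[0,1]$.

We may therefore take $\xi_t$ to be $2Z\varepsilon_t$ with probability $\gamma$, and $\mathbf 0$ otherwise. Since $\gamma T=Km$, (2) gives $\mathbb E\max_\pi(\hat L-L)(\pi)\le4Z\mathfrak R_{Km}$. This bounds the left side of (5).

**The bound in terms of $\mathfrak R_m$.** Draw $m$ auxiliary contexts independently of the game. Let $\Pi'\subseteq\Pi$ contain one representative of each labeling of these contexts.

*The class $\Pi'$ is small.* Let $k$ be the Natarajan dimension of $\Pi$ on the auxiliary sample. A shattered set of size $k$ makes the conditional Rademacher average at least $k/2$, so $\mathbb Ek\le2\mathfrak R_m$. Natarajan's lemma gives
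$$\mathbb E\log|\Pi'|\le2\mathfrak R_m\log(mK^2).\tag{9}$$

*The class $\Pi'$ approximates $\Pi$.* The function $\mathbf 1[a\ne a']=\|\mathbf e_a-\mathbf e_{a'}\|_2/\sqrt2$ is 1-Lipschitz in $(\mathbf e_a,\mathbf e_{a'})$. By the vector contraction inequality [Maurer, 2016], composing with a 1-Lipschitz function increases the vector Rademacher complexity by a factor of at most $\sqrt2$. The indicators $\mathbf 1[\pi(x)\ne\pi'(x)]$ thus have Rademacher complexity at most $2\sqrt2\,\mathfrak R_n$ on $n$ points.

Apply symmetrization to the auxiliary sample and to the $T$ real contexts. The expected largest amount by which a disagreement rate on the real contexts exceeds the rate on the auxiliary sample is $O(\mathfrak R_m/m+\mathfrak R_T/T)=O(\mathfrak R_m/m)$. Each policy agrees with its representative on the auxiliary sample. Hence
$$\mathbb E\big[\min_{\Pi'}L-\min_\Pi L\big]=O(Z\mathfrak R_m).\tag{10}$$

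*The estimates are accurate on $\Pi'$.* Condition on $\Pi'$ and take $\Phi(v)=Z\log\sum_{\pi\in\Pi'}e^{v(\pi)/Z}$. Up to an additive constant, $f(y)=Z\log\sum_ap_ae^{y_a/Z}$ for a probability vector $p$. Let $a_1$ maximize $p_a$, and put $r=1-p_{a_1}$.

The variables $u_a=(Y_t(a)-Y_t(a_1))/Z$ have mean zero and second moment at most $2/Z$. Since $Z\ge K\ge2$, they also satisfy $|u_a|\le3/2$. In this range $e^u\le1+u+u^2$, so
$$\mathbb Ef(Y_t)=Z\,\mathbb E\log\sum_ap_ae^{u_a}\le Z\sum_{a\ne a_1}p_a\,\mathbb E[e^{u_a}-1]\le2r.$$

For the noise, let $s=\sum_ap_a\varepsilon(a)$. Pairing $\varepsilon$ with $-\varepsilon$ and using concavity of the logarithm gives
$$\mathbb Ef(3Z\varepsilon)=\frac Z2\,\mathbb E\log\big(1+(1-s^2)\sinh^23\big)\ge Z\Big(1-\sum_ap_a^2\Big)\log\cosh3\ge2Zr.$$

Since $f(\mathbf 0)=0$, the replacement argument applies with $\xi_t=3Z\beta_t\varepsilon_t$ and $\beta_t\sim\mathrm{Bernoulli}(1/Z)$. The soft maximum is at least the maximum and exceeds it by at most $Z\log|\Pi'|$. By (2),
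$$\mathbb E\max_{\Pi'}(\hat L-L)\le6Z\mathfrak R_m+Z\,\mathbb E\log|\Pi'|.\tag{11}$$

Finally, $\min_\Pi\hat L\le\min_{\Pi'}L+\max_{\Pi'}(\hat L-L)$. Combining this with (9), (10) and (11) gives the bound $O(Z\mathfrak R_m\log(KT))$ and completes the proof of (5). ∎
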